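# An augmented Lagrangian filter method with edge searches: KKT limit points beyond Abadie's condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We add an edge search to a safeguarded augmented Lagrangian filter method. The search uses convex quadratic programs to select a descent edge of the linearized cone, steps along it, and applies projected-gradient corrections. Assume locally Lipschitz derivatives and a coercive constraint violation. Unless feasibility restoration fails, every limit point is feasible. We show that it is a KKT point under the usual regularity conditions, and also under a new one. The new condition asks, for some $p\ge2$, for a Łojasiewicz inequality of order $p$, and that steps of length $t$ along edges miss the feasible set by $o(t^{p/2})$. It does not imply Abadie's constraint qualification. For complementarity constraints we obtain strong stationarity under Guignard's condition together with either MPEC-MFCQ or affine side constraints, although the method does not use the complementarity structure. For every $p\ge 2$, replacing $o$ by $O$ makes the theorem false, and improving on the limit point can then require exponentially many first-order evaluations.

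**Keywords** Augmented Lagrangian · Filter methods · Constraint qualifications · Complementarity constraints

**Mathematics Subject Classification** 90C30 · 90C33

## 1 Introduction

Degenerate constraints are common in nonlinear optimization. Bilevel and contact models contain complementarity conditions, and clustering models combine orthogonality with nonnegativity (Jiang et al. 2023). The feasible sets of such problems branch. At a branch point the tangent cone is typically nonconvex, so it differs from the linearized cone and Abadie's constraint qualification fails.

Two classes of methods are applied to these problems. Tailored methods are told where the branches are. General-purpose methods see only function values and derivatives, and they can converge to points that admit feasible descent directions. This happens even under the constraint qualification of Guignard (1969), which makes every local minimizer a Karush–Kuhn–Tucker (KKT) point. We study how far a general-purpose method can overcome this difficulty with first derivatives and convex subproblems.

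Our problem is

$$\operatorname*{minimize}_x\ f(x)\quad\text{subject to}\quad c(x)=0,\quad x\in X:=\{x: l\le x\le u\},\tag{NLP}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz first derivatives, and $-\infty\le l_i<u_i\le\infty$. We write $S$ for the feasible set, $J$ for the Jacobian of $c$, $P_X$ for the projection onto $X$, and $N_X$ for the normal cone. Norms are Euclidean unless marked. A point $x\in S$ is a KKT point if $0\in\nabla f(x)-J(x)^Ty+N_X(x)$ for some $y$.

### 1.1 Augmented Lagrangian methods and their limit points

Define

$$\eta(x)=\|c(x)\|,\qquad \phi(x)=\tfrac12\eta(x)^2,\qquad \mathcal L_\rho(x,y)=f(x)-y^Tc(x)+\rho\phi(x),$$

$$\omega_\rho(x,y)=\|x-P_X(x-\nabla_x\mathcal L_\rho(x,y))\|.$$

The KKT conditions read $\eta(x)=\omega_\rho(x,y)=0$. Leyffer and Vanaret (2020) control these two residuals with a filter. When the penalty parameter is unbounded, their Theorem 1 gives KKT limit points under the linear independence constraint qualification (LICQ), and Fritz John points otherwise.

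For safeguarded augmented Lagrangian methods, LICQ has been weakened to the cone-continuity property (Andreani et al. 2016) and to the error bound condition (Andreani et al. 2025; Kanzow and Krüger 2026). Both imply Abadie's condition. Andreani et al. (2022) characterize the strongest convergence result possible for the standard safeguarded method, so further progress requires a change of algorithm. The obstacle is visible in

$$\text{minimize } -x_1-x_2\quad\text{subject to}\quad x_1x_2=0,\quad 0\le x\le1.\tag{1.1}$$

Projected-gradient steps on $\mathcal L_\rho$ or $\phi$ never leave the diagonal. The only feasible point there is the origin, which is not a KKT point.

We strengthen the theorem of Leyffer and Vanaret (2020) in three steps:

1. We modify their method and prove that its limit points are KKT points under an *edge condition* that does not imply Abadie's condition. The guarantees under cone continuity and the error bound are retained (Theorem 1).
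2. We verify the edge condition for a broad class of mathematical programs with equilibrium constraints (MPECs) that satisfy Guignard's condition (Theorem 2).
3. We show that the order of contact required by the edge condition is sharp (Theorem 3).

Under MPEC-LICQ, general-purpose augmented Lagrangian methods reach C-stationary points (Izmailov et al. 2012), or M-stationary points if they use second derivatives (Andreani et al. 2018). Both notions permit descent directions. The closest algorithm to ours is that of Birgin and Martínez (2026). They keep the complementarity constraints in the subproblem, test swaps between branches followed by a Newton restoration, and obtain strong stationarity under MPEC-LICQ. We also test corrected trial points against the augmented Lagrangian, but we need neither a description of the branches nor linear independence.

Stronger subproblem solvers give other guarantees. Nurkanović and Leyffer (2025) reach B-stationary points under MPEC-MFCQ, even without Guignard's condition, by solving combinatorial subproblems. Global subproblem solutions lead to global minimizers (Birgin et al. 2010).

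Section 2 defines the filter and the edge condition. Section 3 states the algorithm, and Sect. 4 proves convergence. Section 5 treats MPECs and sharpness.

## 2 A filter and an edge condition

We use the acceptance test of Leyffer and Vanaret (2020).

**Definition 1** (*Filter*) Fix $\beta,\gamma\in(0,1)$. A filter $\mathcal F$ is a finite list of pairs $(\eta_l,\omega_l)$ with $\eta_l>0$. A pair $(\eta,\omega)$ is acceptable if

$$\eta\le\beta\eta_l\quad\text{or}\quad\omega\le\omega_l-\gamma\eta\qquad\text{for every }(\eta_l,\omega_l)\in\mathcal F.\tag{2.1}$$

Dominated entries do not affect this test, so we need not remove them.

Now fix $x^*\in S$, and let $A$ index its active bounds. The tangent and linearized cones are

$$T=\{d:\liminf_{t\downarrow0}\operatorname{dist}(x^*+td,S)/t=0\},$$

$$C=\{d:J(x^*)d=0,\ d_i\ge0\text{ if }x_i^*=l_i,\ d_i\le0\text{ if }x_i^*=u_i\}.$$

We always have $T\subseteq C$. Abadie's condition is $T=C$, and Guignard's is the equality $T^\circ=C^\circ$ of the polar cones. By Farkas' lemma, $x^*$ is a KKT point exactly when $-\nabla f(x^*)\in C^\circ$.

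The faces of $C$ are the sets $C_I=\{d\in C:d_I=0\}$ with $I\subseteq A$. The smallest is the subspace $C_A=C\cap(-C)$. We call $C_I$ an *edge* if $\dim C_I\le\dim C_A+1$. If $C$ is pointed, its nonzero edges are its extreme rays.

Let $\psi(x)=\operatorname{dist}(0,\nabla\phi(x)+N_X(x))$. The *Łojasiewicz inequality of order $p$* holds at $x^*$ if, for some $\lambda,r>0$,

$$\psi(x)\ge\lambda\,\eta(x)^{2-1/p}\qquad\text{for all }x\in X\text{ with }\|x-x^*\|\le r.\tag{2.2}$$

If $c$ is analytic, then $\psi\ge\text{const}\cdot\phi^\theta$ on $X$ near $x^*$ for some $\theta<1$ (Bolte et al. 2007, Theorem 3.1). In that case (2.2) holds for all sufficiently large $p$.

**Definition 2** (*Edge condition*) The edge condition holds at $x^*$ if, for some $p\ge2$, inequality (2.2) holds and

$$\liminf_{t\downarrow0}\frac{\operatorname{dist}(x^*+td,S)}{t^{p/2}}=0\qquad\text{for every }d\text{ on an edge of }C.\tag{2.3}$$

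Condition (2.3) implies that every edge lies in $T$. For $p=2$ the two statements are equivalent.

We also need the condition that governs the method without edge searches. Let $K$ be the set of limits of vectors $v_k\in\mathbb R_+\nabla\phi(x_k)+N_X(x_k)$ with $X\ni x_k\to x^*$. We call $x^*$ *penalty regular* if $K\subseteq C^\circ$. This adapts the approach of Andreani et al. (2022) to explicit bounds. Cone continuity implies penalty regularity, because it requires the same inclusion with arbitrary vectors $J(x_k)^Ty_k$ in place of multiples of $\nabla\phi(x_k)$.

One inequality will be used repeatedly. Let $x\in X$ and $z\in S$ lie in a ball on which $J$ is $\Lambda$-Lipschitz. Since $\nabla\phi=J^Tc$, Taylor's theorem gives

$$\psi(x)\|x-z\|\ \ge\ \nabla\phi(x)^T(x-z)\ \ge\ \eta(x)^2-\tfrac\Lambda2\eta(x)\|x-z\|^2.\tag{2.4}$$

The first inequality holds for every $z\in X$.

**Lemma 1** *(a) If every edge lies in $T$, then Guignard's condition holds. The converse is true if $T+C_A\subseteq T$, and in particular if $C$ is pointed.*

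*(b) The error bound $\operatorname{dist}(x,S)\le\kappa\eta(x)$, for $x\in X$ near $x^*$, implies the edge condition with $p=2$.*

*Proof* (a) Write $C=C_A\oplus C'$, where $C'=C\cap C_A^\perp$ is pointed. The edges are $C_A$ and its sums with the extreme rays of $C'$. They generate $C$, which proves the first claim.

If $T+C_A\subseteq T$, then $T=C_A\oplus T'$ for a closed cone $T'\subseteq C'$. Some linear functional is positive on $C'\setminus\{0\}$. Its level-one slice of $T'$ is compact, so $\operatorname{conv}T'$ is closed. Guignard's condition therefore gives $\operatorname{conv}T'=C'$. A generator of an extreme ray of $C'$ is thus a sum of elements of $T'$. By extremality they lie on that ray, so the ray lies in $T'$.

(b) For $d\in C$ and small $t>0$, we have $x^*+td\in X$ and $\eta(x^*+td)=o(t)$. Hence $d\in T$. Taking $z$ in (2.4) to be a nearest feasible point gives $\psi(x)\ge\eta(x)/(2\kappa)$ near $x^*$, which implies (2.2). □

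At the origin of (1.1), $C$ is the nonnegative quadrant, its edges are feasible directions, and $c$ is analytic. The edge condition holds there, whereas Abadie's condition fails.

## 3 Detailed algorithm statement

We describe the descent step, the restoration phase and the edge search, and then combine them. The parameters are $\epsilon,\bar\omega,U>0$ and a nonempty compact convex set $Y\subset\mathbb R^m$, which safeguards the multipliers as in Birgin and Martínez (2014).

### 3.1 Descent steps

Given $x\in X$ with $\eta(x)\le U$, and $y\in Y$, a descent step returns $x^+\in X$ such that

$$\eta(x^+)\le2U,\qquad \mathcal L_\rho(x^+,y)\le\mathcal L_\rho(x,y)-\sigma_\rho\,\omega_\rho(x,y)^2.\tag{3.1}$$

Here $\sigma_\rho>0$ is independent of $x$ and $y$, and need not be known. Lemma 2 shows that projected-gradient backtracking achieves (3.1). Second-order steps that preserve (3.1) are also allowed.

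Leyffer and Vanaret (2020) require a decrease proportional to $\omega_\rho$. We use its square, because only a decrease of that order is available near the unconstrained minimizer of a strictly convex quadratic.

### 3.2 Switching to restoration

We double $\rho$ and enter restoration if

$$\eta>U,\qquad\text{or}\qquad \omega\le\epsilon\ \text{ and }\ (\eta,\omega)\text{ is not acceptable}.\tag{3.2}$$

Restoration minimizes $\phi$ over $X$ from the current point, using a monotone method whose limit points are stationary. Projected gradients with an Armijo search are one such method (Calamai and Moré 1987). The phase ends once

$$\eta(x)\le\min\{U,\rho^{-1/2}\}.\tag{3.3}$$

If this never happens, we say that restoration *fails*.

### 3.3 The edge search

For $x\in X$ and a scale $t>0$, let $A_t(x)=\{i:\min(x_i-l_i,u_i-x_i)\le t\}$. For $I\subseteq A_t(x)$, let $d[I]$ be the unique solution of

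$$\begin{aligned}\operatorname*{minimize}_d\quad&\nabla f(x)^Td+\tfrac12\|d\|^2+t^{-1}\|J(x)d\|_1\\ \text{subject to}\quad&d_I=0,\quad d_i\ge0\text{ if }x_i-l_i\le t,\quad d_i\le0\text{ if }u_i-x_i\le t.\end{aligned}\tag{3.4}$$

This is equivalent to a convex quadratic program (QP), and it is always feasible. The search fixes nearly active variables one at a time for as long as descent remains possible, much as a solution of a linear program is reduced to a basic one.

**Algorithm 1: Edge search at $(x,y,\rho)$.** Set $q=\lceil\log_2\rho\rceil$ and $N=\lceil\rho\rceil$. For each $t=2^{-i/q}$, $i=1,\dots,q^2$:

1. Set $I=\emptyset$. For each $j\in A_t(x)$ in increasing order, add $j$ to $I$ if $\|d[I\cup\{j\}]\|>t$. Denote the final $d[I]$ by $d(x,t)$.
2. Set $w_0=P_X(x+t\,d(x,t))$ and compute
$$w_{j+1}=P_X(w_j-t\nabla\phi(w_j)),\qquad j=0,\dots,N-1.\tag{3.5}$$
3. If $\eta(w_N)\le U$ and $\mathcal L_\rho(w_N,y)\le\mathcal L_\rho(x,y)-1/\rho$, report success and return $w_N$.

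If no scale succeeds, the search is unsuccessful. Each scale tests one direction, at the cost of at most $n+1$ convex QPs and $\lceil\rho\rceil$ projected-gradient steps. The search does not use $p$ or any other problem constant.

### 3.4 Complete algorithm

**Algorithm 2: Augmented Lagrangian filter method with edge searches.** Choose $x^{(0)}\in X$ with $\eta(x^{(0)})\le U$, $y^{(0)}\in Y$, and $\rho\ge2$. Set $\mathcal F=\emptyset$ and $k=0$.

1. Set $x=x^{(k)}$ and $y=y^{(k)}$.
2. Replace $x$ by the result of a descent step. Set $\eta=\eta(x)$ and $\omega=\omega_\rho(x,y)$. If $\eta=\omega=0$, stop.
3. If (3.2) holds, double $\rho$, replace $x$ by the result of restoration, and go to Step 2.
4. If $(\eta,\omega)$ is not acceptable, or if $\omega>\bar\omega/\rho$, go to Step 2.
5. Run Algorithm 1. If it succeeds, replace $x$ by its output and go to Step 2.
6. Set $x^{(k+1)}=x$, $y^{(k+1)}=P_Y(y-\rho c(x))$, and $(\rho_{k+1},\eta_{k+1},\omega_{k+1})=(\rho,\eta,\omega)$. If $\eta>0$, add $(\eta,\omega)$ to $\mathcal F$. Increase $k$ and go to Step 1.

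Steps 2–5 form the inner iteration. Besides the edge search, the safeguard, and (3.1)–(3.3), there are two further changes from Leyffer and Vanaret (2020). Accepted points satisfy $\omega\le\bar\omega/\rho$, and the output of restoration only restarts the inner iteration.

## 4 Convergence proof

The following hypotheses are in force in this section.

**Assumption 4.1**

**A1** The functions $f$ and $c$ have locally Lipschitz first derivatives.

**A2** Either $X$ is bounded, or $\eta(x)\to\infty$ as $\|x\|\to\infty$ in $X$.

They are implied by the assumptions of Leyffer and Vanaret (2020). All inner and outer iterates lie in the compact set $D=\{x\in X:\eta(x)\le2U\}$.

*Outline of the proof.* Lemmas 2 and 3 show that the algorithm is well defined and approaches feasibility. Lemmas 4 and 5 treat bounded penalties and penalty regular limits. At a limit that is not a KKT point, Lemma 6 identifies a descent edge and Lemma 7 bounds the correction. Lemma 8 then shows that the edge search would have succeeded.

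**Lemma 2** *Steps satisfying (3.1) exist. Unless restoration fails, every inner iteration is finite.*

*Proof* Let $x(\alpha)=P_X(x-\alpha\nabla_x\mathcal L_\rho(x,y))$. Take the first $\alpha\in\{1,\frac12,\dots\}$ for which $\eta(x(\alpha))\le2U$ and $\mathcal L_\rho$ decreases by at least $\|x(\alpha)-x\|^2/(2\alpha)$. By A1 and compactness, both tests hold below a threshold that is uniform in $y\in Y$ and in $x\in X$ with $\eta(x)\le U$. The ratio $\|x(\alpha)-x\|/\alpha$ is nonincreasing in $\alpha$ (Calamai and Moré 1987), so $\|x(\alpha)-x\|\ge\alpha\omega_\rho(x,y)$. This gives (3.1).

Suppose that an inner iteration is infinite and that $\rho$ is eventually constant. Since $\mathcal L_\rho(\cdot,y)$ is bounded on $D$, only finitely many edge searches succeed, and (3.1) gives $\omega\to0$. Once $\omega\le\min\{\epsilon,\bar\omega/\rho\}$, every pass stops, increases $\rho$, or reaches Step 5. This is a contradiction.

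Suppose instead that $\rho\to\infty$. Let $M_0=\max_D(|f|+\|y\|\eta)$. After each restoration, (3.3) gives $\mathcal L_\rho\le M_0+\frac12$. Until the next restoration $\mathcal L_\rho$ does not increase, so $\rho\eta^2\le4M_0+1$. For large $\rho$ this forces $\eta\le U$ and $\eta\le\beta\eta_l$ for every entry of the current filter. Then (3.2) cannot hold again, which is also a contradiction. □

In Lemmas 3–5 we assume that there are infinitely many outer iterations.

**Lemma 3** *We have $\sum_{k\ge1}\eta_k^2\le U(U+\bar\omega/\gamma)/(1-\beta)$.*

*Proof* All $\eta_k$ are at most $U$, and all $\omega_k$ are at most $\bar\omega$. Fix $j\ge0$, and let $k_1<k_2<\cdots$ be the indices with $\beta^{j+1}U<\eta_k\le\beta^jU$. Then $\eta_{k_{i+1}}>\beta\eta_{k_i}$, so (2.1) gives $\gamma\eta_{k_{i+1}}\le\omega_{k_i}-\omega_{k_{i+1}}$. Hence $\sum_i\eta_{k_i}\le U+\bar\omega/\gamma$ and $\sum_i\eta_{k_i}^2\le\beta^jU(U+\bar\omega/\gamma)$. Now sum over $j$. □

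**Lemma 4** *If $\rho_k$ is bounded, then every limit point of $x^{(k)}$ is a KKT point.*

*Proof* We combine the descent argument of Leyffer and Vanaret (2020, Lemma 6) with Lemma 3. Eventually $\rho$ is constant and there is no restoration. Each outer iteration begins with a descent step, and $\|y^{(k+1)}-y^{(k)}\|\le\rho\eta_{k+1}$. Therefore

$$\mathcal L_\rho(x^{(k+1)},y^{(k+1)})\le\mathcal L_\rho(x^{(k)},y^{(k)})-\sigma_\rho\,\omega_\rho(x^{(k)},y^{(k)})^2+\rho\eta_{k+1}^2.$$

Since $\mathcal L_\rho$ is bounded on $D\times Y$, summation gives $\omega_\rho(x^{(k)},y^{(k)})\to0$. Also $\eta_k\to0$. Compactness of $Y$ and continuity finish the proof. □

**Lemma 5** *If $\rho_k\to\infty$, then every penalty regular limit point $x^*$ is a KKT point.*

*Proof* Along a subsequence converging to $x^*$, write $(x,y,\rho)=(x^{(k)},y^{(k-1)},\rho_k)$ and $\tilde x=P_X(x-\nabla_x\mathcal L_\rho(x,y))$. Step 4 gives $\|x-\tilde x\|\le\bar\omega/\rho$. The vector $v=x-\nabla_x\mathcal L_\rho(x,y)-\tilde x$ belongs to $N_X(\tilde x)$, and

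$$\begin{aligned}\rho\nabla\phi(\tilde x)+v={}&-\nabla f(x)+J(x)^T\big[y+\rho(c(\tilde x)-c(x))\big]\\&+(x-\tilde x)+\rho\,(J(\tilde x)-J(x))^Tc(\tilde x).\end{aligned}$$

By A1 the bracket is bounded. The last two terms tend to zero, the second because $c(\tilde x)\to0$. Thus $-\nabla f(x^*)+J(x^*)^Ty^*\in K\subseteq C^\circ$ for some $y^*$. Since $J(x^*)$ vanishes on $C$, we obtain $-\nabla f(x^*)\in C^\circ$. □

The next lemma needs no constraint qualification. In particular, the rank of $J$ may change near $x^*$.

**Lemma 6** *Suppose that $x^*\in S$ is not a KKT point, and put $g=\nabla f(x^*)$. There are $\bar t>0$ and a vector $d^*$ on an edge of $C$, with $g^Td^*=-\|d^*\|^2<0$, such that for each $\tau\in(0,\bar t)$,*

$$d(x,t)\to d^*\qquad\text{as }(x,t)\to(x^*,\tau),\ x\in X.$$

*Proof* For $I\subseteq A$, let $d^*[I]$ minimize $g^Td+\frac12\|d\|^2$ over $C_I$. Then $g^Td^*[I]=-\|d^*[I]\|^2$, and $d^*[I]=0$ exactly when $g^Td\ge0$ on $C_I$. The constraints are linear, so the equation $J(x^*)d=0$ has a multiplier $y[I]$.

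Choose $\bar t>0$ smaller than all positive numbers among $x_i^*-l_i$, $u_i-x_i^*$ and $\|d^*[I]\|$, and such that $\bar t\,\|y[I]\|_\infty\le1$ for all $I$. Fix $\tau\in(0,\bar t)$.

For $(x,t)$ near $(x^*,\tau)$, we have $A_t(x)=A$, and the sign constraints in (3.4) are those of $C$. At $(x^*,\tau)$, the objective of (3.4) is at least $g^Td+\frac12\|d\|^2-y[I]^TJ(x^*)d$. This lower bound is minimized over the feasible set of (3.4) at $d^*[I]$, where equality holds. Hence $d[I]=d^*[I]$ at $(x^*,\tau)$.

The solutions of (3.4) are unique and bounded by $2\|\nabla f(x)\|$, and the objective is continuous in $(d,x,t)$. It follows that $d[I]\to d^*[I]$ as $(x,t)\to(x^*,\tau)$.

Near $(x^*,\tau)$, Step 1 of Algorithm 1 therefore adds $j$ exactly when $d^*[I\cup\{j\}]\ne0$. Its final set $I^*$ does not depend on $x$, $t$ or $\tau$. Put $d^*=d^*[I^*]$. Since $x^*$ is not a KKT point, $d^*[\emptyset]\ne0$, and hence $d^*\ne0$.

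Each $j\in A\setminus I^*$ was rejected at some $I\subseteq I^*$, and $C_{I^*\cup\{j\}}\subseteq C_{I\cup\{j\}}$. Consequently

$$g^Td\ge0\qquad\text{for all }d\in C_{I^*\cup\{j\}},\ j\in A\setminus I^*.\tag{4.1}$$

In particular, $d_j^*\ne0$ for these $j$.

Let $V=\{v:J(x^*)v=0,\ v_{I^*}=0\}$, which contains $C_{I^*}$. If $\dim V\ge\dim C_A+2$, there is $v\in V\setminus C_A$ with $g^Tv=0$. This $v$ has a nonzero component in $A\setminus I^*$. Choose $\theta$ of least modulus such that $(d^*+\theta v)_j=0$ for some $j\in A\setminus I^*$. Then $d^*+\theta v\in C_{I^*\cup\{j\}}$ and $g^T(d^*+\theta v)<0$, contradicting (4.1). Hence $C_{I^*}$ is an edge. □

We now bound the correction (3.5). Assume (2.2), and let $B$ be the closed ball of radius $r$ about $x^*$. Choose $G,\Lambda,M>0$ such that, on $B$, $\|J\|\le G$, $J$ is $\Lambda$-Lipschitz, and $\nabla\phi$ is $M$-Lipschitz. Define

$$R(\delta)=4\delta+\frac{4p}{\lambda}(\Lambda\delta^2)^{1/p}.$$

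The proof joins two familiar estimates. The first is a distance estimate of the kind used for sharp weakly convex functions (Davis et al. 2018). The second is the Łojasiewicz length estimate (Attouch et al. 2013). Starting at distance $\delta$ from $S$, the second alone bounds the displacement by $O(\delta^{1/p})$. Applying them in turn gives $O(\delta^{2/p})$.

**Lemma 7** *Assume (2.2), and let $0<t\le\min\{1/M,1/G^2\}$. Suppose that $w_0\in X$ and $\delta=\operatorname{dist}(w_0,S)$ satisfy*

$$\|w_0-x^*\|+2R(\delta)+\delta\le r.\tag{4.2}$$

*Then, for every $N\ge1$, the iterates (3.5) satisfy*

$$\|w_N-w_0\|\le R(\delta),\qquad \eta(w_N)^{2-1/p}\le\frac{M_1}{tN},\tag{4.3}$$

*where $M_1$ depends only on $p,\lambda,r$ and $G$.*

*Proof* Let $z\in S$ be nearest to $w_0$. By (4.2), $z\in B$. Put $e_j=\eta(w_j)$ and $s_j=\|w_{j+1}-w_j\|$. Whenever $w_j\in B$,

$$s_j\le tGe_j\le tG^2\|w_j-z\|\le\|w_j-z\|.\tag{4.4}$$

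We first consider any initial segment of iterates contained in $B$. The projection inequality and $t\le1/M$ give the first estimate below. The inclusion $(w_j-w_{j+1})/t-\nabla\phi(w_j)\in N_X(w_{j+1})$ gives the second:

$$e_j^2-e_{j+1}^2\ge s_j^2/t,\qquad \lambda e_{j+1}^{2-1/p}\le\psi(w_{j+1})\le2s_j/t.\tag{4.5}$$

*Distance estimate.* If $\|w_j-z\|\le\delta$ and $e_j\ge\Lambda\delta^2$, then (2.4) gives $\nabla\phi(w_j)^T(w_j-z)\ge e_j^2/2$. Since $P_X$ is nonexpansive,

$$\|w_{j+1}-z\|^2\le\|w_j-z\|^2-te_j^2+t^2G^2e_j^2\le\delta^2.$$

Thus $\|w_j-z\|\le\delta$ up to and including the first index $j_0$ with $e_{j_0}<\Lambda\delta^2$. If there is no such index, this bound holds throughout.

*Length estimate.* Let $\Delta_j=e_j^{1/p}-e_{j+1}^{1/p}$. For $j\ge1$ with $e_j>0$, concavity of $a\mapsto a^{1/(2p)}$ and (4.5) give

$$\Delta_j\ge\frac{e_j^2-e_{j+1}^2}{2p\,e_j^{2-1/p}}\ge\frac{\lambda s_j^2}{4p\,s_{j-1}}.$$

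By the arithmetic–geometric mean inequality, $2s_j\le s_{j-1}+(4p/\lambda)\Delta_j$. This also holds if $e_j=0$, since then $s_j=0$. Summing within the segment gives, for each $i$,

$$\sum_{j\ge i}s_j\le2s_i+\frac{4p}\lambda e_i^{1/p}.\tag{4.6}$$

For $j\le j_0$ we have $\|w_j-w_0\|\le2\delta$. For $j>j_0$, apply (4.6) with $i=j_0$, noting that $s_{j_0}\le\delta$ by (4.4). In both cases $\|w_j-w_0\|\le R(\delta)$.

By (4.4), the next step has length at most $R(\delta)+\delta$. By (4.2), the next iterate also lies in $B$. Induction extends the estimates to the whole sequence.

Finally, $e_j$ is nonincreasing, so (4.5) and (4.6) with $i=0$ yield

$$\tfrac12Nt\lambda\,e_N^{2-1/p}\le\sum_{j<N}s_j\le2r+\frac{4p}\lambda(Gr)^{1/p}.\qquad\square$$

**Lemma 8** *Let $x^*$ and $d^*$ be as in Lemma 6. Suppose that (2.2) holds with $p\ge2$, and that $\liminf_{t\downarrow0}\operatorname{dist}(x^*+td^*,S)/t^{p/2}=0$. If $X\ni x_k\to x^*$, $y_k\in Y$ and $\rho_k\to\infty$, then Algorithm 1 succeeds at $(x_k,y_k,\rho_k)$ for all large $k$.*

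*Proof* Put $z_\tau=x^*+\tau d^*$ and $\delta_\tau=\operatorname{dist}(z_\tau,S)$. Along some sequence $\tau\downarrow0$ we have $\delta_\tau=o(\tau^{p/2})$, and hence $R(\delta_\tau)=o(\tau)$. We can therefore fix $\tau<\min\{1,\bar t,1/M,1/G^2\}$ such that $z_\tau\in X$, inequality (4.2) is strict at $z_\tau$, and

$$f(w)\le f(x^*)-\tfrac12\tau\|d^*\|^2\qquad\text{whenever }\|w-z_\tau\|\le R(\delta_\tau)+\tau^2.\tag{4.7}$$

The scales of Algorithm 1 become dense in $(0,1)$ as $\rho\to\infty$. Choose scales $t_k\to\tau$. It suffices to show that the test at $t_k$ is passed.

By Lemma 6, the starting points $P_X(x_k+t_kd(x_k,t_k))$ converge to $z_\tau$. For large $k$, Lemma 7 applies, and by continuity of $R$ the endpoint $w^k$ lies in the ball in (4.7). Since $N\ge\rho_k$, (4.3) also gives

$$\rho_k\eta(w^k)^2=O\big(\rho_k^{-1/(2p-1)}\big)\to0.$$

Thus $\eta(w^k)\le U$ eventually, and

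$$\limsup_k\mathcal L_{\rho_k}(w^k,y_k)\le f(x^*)-\tfrac12\tau\|d^*\|^2.$$

On the other hand, $\mathcal L_{\rho_k}(x_k,y_k)\ge f(x_k)-y_k^Tc(x_k)\to f(x^*)$. The difference eventually exceeds $1/\rho_k$. □

We can now state the main result.

**Theorem 1** *Under A1 and A2, either Algorithm 2 stops at a KKT point, or exactly one of the following occurs.*

1. *There are infinitely many outer iterates, $\rho_k$ is bounded, and every limit point of $x^{(k)}$ is a KKT point.*
2. *There are infinitely many outer iterates, $\rho_k\to\infty$, and every limit point $x^*$ of $x^{(k)}$ is feasible. If $x^*$ is penalty regular or satisfies the edge condition, then it is a KKT point.*
3. *Restoration fails, and every limit point of that phase is an infeasible stationary point of $\phi$ on $X$.*

*In Case 2, a limit point $x^*$ that is not a KKT point has an edge direction $d^*$ with $\nabla f(x^*)^Td^*<0$ and the following property. For every $p\ge2$ for which (2.2) holds, there is $\mu>0$ such that*

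$$\operatorname{dist}(x^*+td^*,S)\ge\mu t^{p/2}\qquad\text{for all small }t>0.\tag{4.8}$$

*Proof* If restoration fails, its limit points are stationary and satisfy $\eta\ge\min\{U,\rho^{-1/2}\}$. Otherwise, by Lemma 2, the algorithm stops at a KKT point or generates infinitely many outer iterates. Lemmas 3–5 give feasibility, Case 1, and the claim about penalty regularity.

Let $x^*$ be a limit point in Case 2 that is not a KKT point, and take $d^*$ from Lemma 6. The edge search was unsuccessful at every $(x^{(k)},y^{(k-1)},\rho_k)$. Lemma 8 therefore forces (4.8) whenever (2.2) holds. In particular, the edge condition fails at $x^*$. □

**Corollary 1** *Let $x^*$ be a limit point of $x^{(k)}$ at which Guignard's condition holds and $T+C_A\subseteq T$. Then $x^*$ is a KKT point in each of the following cases:*

*(a) inequality (2.2) holds with $p=2$;*

*(b) $c$ is analytic, and $S$ coincides near $x^*$ with a finite union of polyhedra.*

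*Proof* By Lemma 1, every edge lies in $T$, which is (2.3) for $p=2$. In case (b), $x^*+td\in S$ for $d\in T$ and small $t>0$. Thus (2.3) holds for every $p$, while (2.2) holds for some $p\ge2$. □

*Remark 1* The edge search is needed. Without Step 5, Lemmas 2–5 remain true, but projected-gradient steps started on the diagonal of (1.1) converge to the origin. With Step 5, Corollary 1 leaves only the solutions $(1,0)$ and $(0,1)$ as possible limit points.

*Remark 2* Case (b) allows degeneracy of any order. For $x_1\cdots x_n=0$ on $[0,1]^n$, evaluation along the diagonal shows that (2.2) requires $p\ge n$ at the origin. The edges are the coordinate rays, so the edge condition still holds.

## 5 Applications and sharpness

### 5.1 Complementarity constraints

Let $\mathcal P$ be a set of pairs of distinct indices whose lower bounds are zero. The pairs may overlap. Consider

$$c(x)=\big(h(x),\,W\pi(x)\big),\qquad \pi(x)=(x_ix_j)_{\{i,j\}\in\mathcal P},\tag{5.1}$$

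where $W$ has nonnegative entries and no zero column. Taking $W$ to be the identity imposes the products separately, and a row of ones imposes their sum. General inequalities and complementarity conditions take this form after slack variables are introduced.

Fix $x^*\in S$. A pair is *biactive* if both of its variables vanish at $x^*$. Let $E$ be the set of indices in biactive pairs. Let $Z$ be the set of indices that have a partner $j$ with $x_j^*>0$. For $I\subseteq E$, put $S_I=\{x\in X:h(x)=0,\ x_{Z\cup I}=0\}$. We assume that, for some $\kappa\ge1$,

$$\operatorname{dist}(x,S_I)\le\kappa\big(\|h(x)\|+\|x_{Z\cup I}\|\big)\qquad\text{for all }I\subseteq E\text{ and }x\in X\text{ near }x^*.\tag{5.2}$$

Such error bounds hold for affine systems (Hoffman 1952) and under the Mangasarian–Fromovitz condition, MFCQ (Robinson 1976). MPEC-MFCQ is MFCQ for the system defining $S_E$, with the bounds on fixed variables omitted. It persists when an equation $x_i=0$ is relaxed to $x_i\ge0$. Hence (5.2) holds if $h$ is affine or if MPEC-MFCQ holds.

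**Theorem 2** *Assume A1, A2 and (5.1). A limit point of the outer iterates of Algorithm 2 that satisfies (5.2) and Guignard's condition is a KKT point, that is, strongly stationary. Both conditions hold under MPEC-LICQ.*

*Proof* We verify the hypotheses of Corollary 1(a). The cone $C$ is described by the sign constraints, $h'(x^*)d=0$, and $d_Z=0$. It is the linearized cone of the relaxed problem with feasible set $S_\emptyset$, so the KKT conditions amount to strong stationarity.

Call $I\subseteq E$ a *cover* if it meets every biactive pair. Near $x^*$, $S$ is the union of the sets $S_I$ over all covers. By (5.2), the tangent cone of $S_I$ is $C_I$. Thus $T$ is a union of faces of $C$, and $T+C_A\subseteq T$.

It remains to prove $\psi\ge\lambda\eta^{3/2}$ for infeasible $x\in X$ near $x^*$. Split $\pi=\pi^0+\pi^+$, where $\pi^0$ retains the biactive components, and put $\zeta=\|h(x)\|+\|x_Z\|$. The norms $\|Wv\|$ and $\|v\|$ are comparable for $v\ge0$, and so are $\|\pi^+(x)\|$ and $\|x_Z\|$. Hence $\eta$ is comparable to $\zeta+\|\pi^0\|$. Let $\theta>0$ be a small constant, to be fixed in Case 2.

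*Case 1: $\zeta\ge\theta\eta$.* Let $z\in S_\emptyset$ be nearest to $x$, so that $\|x-z\|=O(\eta)$. The derivative of $\pi^0$ vanishes at $x^*$, so $\pi^0(x)-\pi^0(z)=o(\eta)$ as $x\to x^*$. Taylor's theorem gives $J(x)(x-z)=(h(x),W\pi^+(x))+o(\eta)$. By nonnegativity,

$$\nabla\phi(x)^T(x-z)\ge\|h\|^2+\|W\pi^+\|^2-o(\eta^2)\ge\text{const}\cdot\eta^2.$$

The first inequality in (2.4) yields $\psi\ge\text{const}\cdot\eta$, which is more than we need.

*Case 2: $\zeta<\theta\eta$.* For small $\theta$ we have $\eta=O(\|\pi^0\|)$. Let $\mu$ be the largest value of $\min(x_i,x_j)$ over the biactive pairs. Then $\mu^2\le\|\pi^0\|=O(\eta)$ and $\eta=O(\mu\|x-x^*\|)$. In particular, $\mu>0$, and $\zeta\le\mu$ near $x^*$.

Put $\Theta=2\kappa(1+\sqrt n)$. One of the $n+1$ intervals $(\Theta^q\mu,\Theta^{q+1}\mu]$, $q=0,\dots,n$, contains no $x_i$ with $i\in E$. Denote it by $(\nu,\Theta\nu]$. The set $I=\{i\in E:x_i\le\nu\}$ is a cover. For $z\in S_I$ nearest to $x$, (5.2) gives

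$$\|x-z\|\le\kappa(\zeta+\sqrt n\,\nu)\le\Theta\nu/2=O(\eta^{1/2}),\tag{5.3}$$

with a constant independent of $\theta$.

Order each pair so that $i\in I$ if the pair is biactive, and $x_j^*>0$ otherwise. Then $z_i=0$. We also have $x_j-z_j\ge-x_j/2$:

- If $j\in I$, then $z_j=0$.
- If $j\in E\setminus I$, then $x_j>\Theta\nu\ge2\|x-z\|$.
- If $x_j^*>0$, the claim holds near $x^*$ because $\|x-z\|\le\|x-x^*\|$.

It follows that $\pi'(x)(x-z)\ge\pi(x)/2$ componentwise. Using $h(z)=0$, $\|h(x)\|<\theta\eta$ and (5.3), we obtain

$$\nabla\phi(x)^T(x-z)\ge\|h\|^2-\tfrac\Lambda2\|h\|\|x-z\|^2+\tfrac12\|W\pi\|^2\ge\big(\tfrac12-O(\theta)\big)\eta^2.$$

Fix $\theta$ so that the last factor is at least $\frac14$. Then (2.4) and (5.3) give $\psi\ge\text{const}\cdot\eta^{3/2}$.

Finally, MPEC-LICQ says that the gradients of $h$ and of the active bounds are linearly independent. It implies MPEC-MFCQ. It also implies that $C$ is generated by vectors with at most one nonzero component in $A$. Each such vector lies in $C_I$ for some cover $I$, so Guignard's condition holds, as in Flegel and Kanzow (2005). □

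For example, the matrix constraints $V^TV=\mathrm{Id}$, $V\ge0$ have the form (5.1), with the diagonal equations as $h$. The gradients of these equations have disjoint nonempty supports among the positive entries, so MPEC-LICQ holds at every feasible point. Assumption A2 also holds. Every limit point of the outer iterates is therefore a KKT point. This includes matrices with at least two columns and a zero row, where Abadie's condition fails (compare Jiang et al. 2023).

### 5.2 The order of contact is sharp

Under (2.2), consider a descent direction in $C$ with contact $o(t^{p/2})$. By Lemma 7 and (4.7), a suitable step followed by (3.5) keeps a fixed decrease in $f$. It reaches $\eta\le\varepsilon$ within $O(\varepsilon^{-2+1/p})$ iterations, and the constants of Lemma 7 do not involve the dimension. With contact $O(t^{p/2})$, the same task can require exponentially many evaluations. The proof uses the hiding argument of Nemirovski and Yudin (1983).

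**Theorem 3** *For every $p\ge2$ and even $n\ge2$, there is a finite family of problems in $n+1$ variables, with a common box $X$ and a common linear objective $f$, that has the following properties.*

*(a) Assumptions A1 and A2 hold. On $X$, the gradient of $c$ is bounded and Lipschitz with constants independent of $n$, and $\psi\ge\frac19\eta^{2-1/p}$.*

*(b) The origin is feasible and not a KKT point, $f(0)=0$, and $\min_Sf=-1$. Guignard's condition holds at the origin, and every edge direction satisfies $\operatorname{dist}(td,S)=O(t^{p/2})$. If $p>2$, then $C$ is pointed.*

*(c) From a suitable starting point, Algorithm 2 with projected-gradient descent and restoration converges to the origin.*

*(d) Take any randomized method that makes at most $Q$ evaluations of $(c,\nabla c)$ and returns $x\in X$. On some member of the family, the probability that $\eta(x)<|f(x)|^p$ is at most $(Q+1)e^{-n/8}$.*

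*Proof* Write $x=(s,v)\in\mathbb R\times\mathbb R^n$, $a=p/2$ and $f=-s$. Let $X=[0,1]^{n+1}$ if $p>2$, and $X=[0,1]\times[-1,1]^n$ if $p=2$. Fix a smooth nondecreasing function $\chi$ that is the identity on $[0,\frac1{32}]$ and equals $1$ on $[\frac1{16},\infty)$. For a nonnegative unit vector $b$, define

$$c_b(s,v)=s^p\Psi(s^{-a}v)\quad(s>0),\qquad\Psi(\xi)=\chi(\|\xi-b\|^2),$$

and set $c_b=0$ for $s\le0$. The feasible set consists of the face $s=0$ and the curve $v=s^ab$. Outside the tube $H_b=\{s>0,\ \|s^{-a}v-b\|\le\frac14\}$, the value and gradient of $c_b$ agree with those of $\max(s,0)^p$.

To choose the family, put $k=n/2$ and $b=(z,\mathbf 1-z)/\sqrt k$ with $z\in\{0,1\}^k$. By Hoeffding's inequality, a Hamming ball of radius $k/8$ contains at most a fraction $e^{-9k/32}$ of the cube. Greedy selection thus gives at least $e^{n/8}$ vectors $b$ at mutual distances greater than $\frac12$. Their tubes are disjoint.

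(a) Put $\xi=s^{-a}v$. The derivatives of $\Psi$ vanish unless $\|\xi\|\le\frac54$, and the first two are bounded in operator norm independently of $n$. We have

$$\nabla_vc_b=s^a\nabla\Psi,\qquad\partial_sc_b=s^{p-1}(p\Psi-a\,\xi^T\nabla\Psi).$$

Both tend to zero as $s\downarrow0$. The blocks of the Hessian are $O(1)$, $O(s^{a-1})$ and $O(s^{p-2})$. This proves the smoothness claims.

For the bound on $\psi$, it suffices at each infeasible point to find a unit direction into $X$ along which $c_b$ decreases at rate at least $c_b^{1-1/p}/9$.

- If $\|\xi-b\|^2\ge\frac1{16}$, decreasing $s$ gives the rate $p\,c_b^{1-1/p}$.
- If $\|\xi-b\|^2\le\frac1{32}$, moving $v$ toward $s^ab$ gives the rate $2c_b^{1/2}\ge2c_b^{1-1/p}$.
- Otherwise, move along $-(s,av)$. We have $\nabla c_b^T(s,av)=p\,c_b$ and $\|(s,av)\|\le(1+p)s$. Since $\Psi\ge\frac1{32}$, the rate is at least $\frac23c_b/s=\frac23\Psi^{1/p}c_b^{1-1/p}\ge c_b^{1-1/p}/9$.

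(b) Since $\nabla c_b(0)=0$, the descent direction $(1,0)$ lies in $C$, and the origin is not a KKT point. The point $(1,b)$ is feasible and has value $-1$.

If $p>2$, then $C$ is the nonnegative orthant. Its edges in $\{s=0\}$ are feasible directions, and $\operatorname{dist}((t,0),S)\le t^{p/2}=o(t)$. Lemma 1 gives Guignard's condition.

If $p=2$, then $C=\{s\ge0\}$ is generated by $\{s=0\}$ and $(1,b)$, both of which lie in $T$. Also $\operatorname{dist}(td,S)\le t\|d\|$.

(c) Start at $(s_0,0)$ with $0<s_0\le\min\{1,U^{1/p}\}$. The segment $v=0$ lies outside $H_b$. On it, all gradients and all solutions of (3.4) have zero $v$-component, so the iterates stay on it. The segment contains no KKT point and no infeasible stationary point of $\phi$. By Theorem 1, the outer iterates converge to its only feasible point, the origin.

(d) Fix the random choices, and run the method on $\max(s,0)^p$. Its queries and output meet at most $Q+1$ tubes. For every other $b$, the run on $c_b$ is identical, and the output satisfies $\eta=s^p=|f|^p$. Averaging over $b$ and the random choices proves the claim. □

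For $p=2$, Theorem 3 shows that the hypothesis $T+C_A\subseteq T$ cannot be removed from Corollary 1(a). For $p>2$, it shows that the order $2$ in that corollary cannot be increased, even when $C$ is pointed.

## 6 Conclusions

An edge search allows an augmented Lagrangian filter method to reach KKT points under a condition that does not imply Abadie's. The search needs only first derivatives, convex QPs and projections onto the bounds. The condition balances the order of a Łojasiewicz inequality against the contact between the edges and the feasible set, and this balance is sharp for every order $p\ge2$. Guignard's condition alone is not sufficient for the method.

Our convergence theorem is asymptotic. We have not proved a local rate or a bound on the total number of evaluations, and we have not tested the method numerically. An implementation would benefit from warm-starting the QPs (3.4), which differ only in their fixed variables, and from a faster correction that retains the displacement bound of Lemma 7.
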